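\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newcommand{\Dq}{{\mathcal{D}}_q}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}
\title{Critical system sizes for uniqueness and thermodynamic stability in hybrid-entropy statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jizba and Arimitsu maximized their hybrid entropy $\Dq$ under an escort energy constraint. They expressed the maximizer through the Lambert W-function and asserted that the maximal entropy is concave in the energy for every $q$. We determine how far this holds for systems with $n\ge2$ states. For $q\ge1$ it holds for all $n$. For $0<q<1$ put $\nu_q=1+(2q-1)(1-q)^{-(2-q)/(1-q)}$. The maximizer is unique for all spectra and energies if and only if $n\le2\nu_q$, and the principal branch $W_0$ describes all maximizers if and only if $n\le\nu_q$. As $q\to1^-$, the smallest system violating concavity has $n\sim e^{2/\sqrt{1-q}}$ states. The additive form of the entropy postpones the violation to $n\sim(2+2W_0(1/2))\,\nu_q$. This is asymptotically optimal: we construct spectra of that size for which no smooth function of $\Dq$ with positive derivative restores concavity.\\[2mm]
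{\em PACS:} 65.40.Gr, 05.90.+m\\
{\em Keywords:} Hybrid entropy; Acz\'el--Dar\'oczy entropy; MaxEnt principle; Lambert W-function; Thermodynamic stability
\end{abstract}
\end{frontmatter}

\section{Introduction}

In Jaynes's approach to statistical physics~\cite{Jay}, equilibrium is described by the distribution of largest entropy at a given mean energy. Two properties of Shannon's entropy turn this MaxEnt rule into thermodynamics. The maximizer is unique, and the maximal entropy is concave in the energy, which is the condition of thermodynamic stability~\cite{Cal}. Both properties have to be checked anew for a generalized entropy.

Jizba and Arimitsu~\cite{JA1,JA2} introduced the hybrid entropy $\Dq$ in order to combine R\'enyi's averaging with $q$-additivity. In Ref.~\cite{JA2} they solved its stationarity equations in terms of the Lambert W-function~\cite{Cor}. They noted that the branching of $W$ complicates the case $q<1$, and they concluded that $\Dq$ is thermodynamically stable for all $q$. Jizba and Korbel~\cite{JK1} developed the theory and retained the stability assertion, but restricted the parameter to $q\ge1/2$. The same range is used in Ref.~\cite{CK}. Ili\'c and Stankovi\'c~\cite{IS} showed that $\Dq$ violates the chain rule from which it was derived. It does remain $q$-additive for independent systems, and on this ground its thermostatistics has been regarded as unaffected~\cite{JK2}.

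The stability assertions above carry no restriction on the number of states $n$. Older work on the additive form of $\Dq$, the Acz\'el--Dar\'oczy entropy~\cite{AD}, suggests that one is needed. Stolarsky~\cite{Sto} and Clausing~\cite{Cla} studied the range of $q$ in which this entropy is largest at the uniform distribution, and that range depends on $n$. They did not consider an energy constraint. With the constraint one has to control all spectra at once, and we shall see that stability can fail while the unconstrained maximum is still uniform.

One also has to decide which function should be concave. Ramshaw~\cite{Ram} and Wada~\cite{Wad} observed that for a $q$-additive entropy the physical stability condition is concavity of its additive form. We treat both versions, and our main counterexamples apply to every smooth rescaling of the entropy with positive derivative. We obtain the exact size at which uniqueness is lost for each $q<1$, and the asymptotically exact sizes at which stability is lost as $q\to1^-$.

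Section~\ref{S2} recalls the hybrid entropy and Section~\ref{S3} states the results. In Section~\ref{S4} we derive a sum rule and a rule for choosing the branch of $W$. Uniqueness is treated in Section~\ref{S5} and stability in Section~\ref{S6}. Section~\ref{S7} contains concluding remarks.

\section{Hybrid entropy --- escort viewpoint}\label{S2}

Let $n\ge2$ and $q>0$. A distribution $p=(p_1,\dots,p_n)$ has the escort distribution $\varrho_i=p_i^q/\sum_jp_j^q$, and we write $\av{f}=\sum_i\varrho_if_i$. The hybrid entropy is
\[
\Dq=\frac{e^{-(1-q)\av{\ln p}}-1}{1-q}\,,
\]
with Shannon's entropy $S$ as the limiting case $q=1$. We use $\varrho$ as the variable and put
\[
\delta=1-q\,,\qquad a=\frac{1-q}{q}\,,\qquad N=\sum_i\varrho_i^{1+a}\,.
\]
Then $p_i=\varrho_i^{1+a}/N$, so that
\begin{equation}\label{F}
\Dq=\frac{e^{aF}-1}{\delta}\,,\qquad F(\varrho)=S(\varrho)+q\ln N\,.
\end{equation}
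Here $F/q=-\av{\ln p}$ is the Acz\'el--Dar\'oczy entropy. This decomposition appears in Ref.~\cite{JK2}.

A {\em spectrum} is any vector $E\in\mathbb{R}^n$, with degeneracies allowed. We consider the energies $U=\av{E}$ of strictly positive distributions. Thus $\min E<U<\max E$ unless $E$ is constant. Put
\[
s(U)=\max\{F(\varrho):\av{E}=U\}\,.
\]
A {\em maximizer} is a distribution attaining this maximum. A {\em scale} is a continuously differentiable function $G$ with $G'>0$, and a spectrum is {\em stable in the scale} $G$ if $G\circ s$ is concave. The criterion of Ref.~\cite{JA2} uses the {\em original scale} $G(F)=\Dq$. That of Refs.~\cite{Ram,Wad} uses the {\em additive scale} $G(F)=F$.

Maximizing a concave function under a linear constraint gives a concave function of the constraint value. This settles the case $q\ge1$. There $N=\sum_i\varrho_i^{1/q}$ is concave, so $F$ is strictly concave, and $\Dq$ is an increasing concave function of $F$. Hence maximizers are unique and every spectrum is stable in both scales. From now on $0<q<1$.

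\section{Critical sizes}\label{S3}

Define
\[
k=\frac{2-q}{1-q}=2+\frac1a\,,\qquad
\nu_q=1+\frac{2q-1}{(1-q)^{k}}\,,\qquad
\lambda_c=2+2W_0(1/2)\approx2.7035\,.
\]

\noindent{\bf Theorem.} {\em Let $0<q<1$ and $n\ge2$.
\begin{itemize}
\item[(a)] Every spectrum with $n$ states has a unique maximizer at every energy if and only if $n\le2\nu_q$. The same condition is necessary and sufficient for $F$ to be concave in $\varrho$. In particular, it makes every such spectrum stable in the additive scale.

\item[(b)] All maximizers of all spectra with $n$ states lie on the principal branch $W_0$ if and only if $n\le\nu_q$.

\item[(c)] If $q<1/2$, no nonconstant spectrum is stable in any scale. If $q\ge1/2$ and $n\ge3+q\,3^{1/q}(1-q)^{-k}$, the spectrum $(0,0,0,1,\dots,1)$ is not stable in any scale.

\item[(d)] Fix $\lambda<\lambda_c$. For $q$ close enough to $1$, every spectrum with $n\le\lambda\nu_q$ states is stable in the additive scale.

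\item[(e)] Fix $\lambda\in(\lambda_c,3)$. For $q$ close enough to $1$, some spectrum $(0,0,\Delta,1,\dots,1)$ with $n=\lfloor\lambda\nu_q\rfloor$ states is not stable in any scale.

\item[(f)] Let $n_q$ be the least number of states of a spectrum that is not stable in the original scale. As $q\to1^-$,
\[
\ln n_q=\frac{2}{\sqrt{1-q}}+O\big(\sqrt{1-q}\,\big)\,.
\]
\end{itemize}}

For example, uniqueness holds up to exactly $56$ states at $q=2/3$ and up to exactly $1026$ states at $q=3/4$. By (d) and (e), no change of scale can improve asymptotically on the additive one.

\section{Basic properties of the maximizers}\label{S4}

We use the variables
\[
w_i=\frac{a\,p_i}{\varrho_i}=\frac{a\varrho_i^a}{N}\,,\qquad
\varrho_i=\frac{w_i^{1/a}}{Z}\,,\qquad
Z=\sum_iw_i^{1/a}=\Big(\frac aN\Big)^{1/a}.
\]
They satisfy $\av{w}=a$, or equivalently $\sum_i\phi(w_i)=0$ with $\phi(w)=w^{1/a}(w-a)$. Conversely, substitution shows that every positive vector $w$ with this property comes from the distribution $w_i^{1/a}/Z$. The uniform distribution has all $w_i=a$. We shall often use $q(1+a)=1$ and $a-\delta=a\delta$.

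Since
\begin{equation}\label{dphi}
\phi'(w)=w^{1/a-1}(w-\delta)/\delta\,,
\end{equation}
the function $\phi$ has its only minimum at $\delta$. Put
\[
M=-\phi(\delta)=a\delta^{1+1/a}=\delta^k/q\,,\qquad \eta=\phi+M\ge0\,,\qquad h=\eta(1)=1-a+M\,.
\]
Then $\nu_q=h/M$, and $\av{w}=a$ becomes the {\em sum rule}
\begin{equation}\label{sum}
\sum_i\eta(w_i)=nM=h\,\frac{n}{\nu_q}\,.
\end{equation}
If $a\le1$, that is $q\ge1/2$, then $\eta$ is increasing and convex on $[\delta,\infty)$, with $\eta'(1)=1/a$. In this case $M\le a\delta^2$ and $\delta\le1/2$, so
\begin{equation}\label{hb}
h\le q\,,\qquad ah\le a(1-3a/4)\le1/3\,.
\end{equation}

Next we differentiate $F$ at $t=0$ along the line $\varrho_i(1+tf_i)$, where $\varrho$ is strictly positive, $\av{f}=0$ and $f\ne0$. With $\tau=\av{wf}/a$ and $g=f-\tau$, Eq.~(\ref{F}) gives
\begin{align}
F'&=\av{(w/a-\ln\varrho)f}\,,\label{F1}\\
F''&=-\av{(1-w)f^2}-(1+a)\tau^2=-\av{(1-w)g^2}\,.\label{F2}
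\end{align}
Note that $g\ne0$ and $\av{wg}=0$. If $w_i=w_j>1$, a transfer of weight between the states $i$ and $j$ has $F'=0$ and $F''>0$. A small transfer in either direction therefore increases $F$.

Every maximizer is strictly positive. Indeed, on moving from a boundary point towards a positive distribution of the same energy, $S$ grows with infinite initial slope, while $\ln N$ is Lipschitz. By (\ref{F1}), the Lagrange condition for $F-\beta\av{E}$ reads
\begin{equation}\label{stat}
\psi(w_i)=c+a\beta E_i\,,\qquad \psi(w)=w-\ln w\,,
\end{equation}
with a constant $c$. Thus $w_i=-W(-e^{-c-a\beta E_i})$, which is the solution of Ref.~\cite{JA2}. The branch is $W_0$ for $w_i\le1$ and $W_{-1}$ for $w_i>1$. We denote by $\omega:[1,\infty)\to(0,1]$ the decreasing inverse of $\psi$. Averaging (\ref{stat}), with $\ln w_i=a\ln(Z\varrho_i)$ and $N=aZ^{-a}$, we obtain
\begin{equation}\label{free}
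c+\delta\ln Z=a(F-\beta U)+a-\delta\ln a\,.
\end{equation}

We always shift and label the spectrum so that $E_1=0\le E_i$. We call a solution of (\ref{stat}) {\em ordered} if $\beta\ge0$ and, after a permutation of the ground states,
\begin{equation}\label{ord}
w_i=\omega\big(\psi(w_1)+a\beta E_i\big)\qquad\mbox{for all } i\ge2\,.
\end{equation}
In an ordered solution $w_1$ is the largest coordinate, and it is the only one that can lie on $W_{-1}$.

\medskip\noindent{\bf Branch rule.} {\em A maximizer is ordered if every distribution of lower energy has strictly smaller $F$.}

\medskip
To prove this, note first that $\beta\ge0$, since otherwise a small decrease of the energy would raise $F$. For a constant spectrum we take $\beta=0$. The largest weight occurs on a ground state, since otherwise a transposition would lower the energy at fixed $F$. Label that state $1$. If $w_j>1$ for some $j\ge2$, then $\psi(w_1)\ge\psi(w_j)=\psi(w_1)+a\beta E_j$, so $w_j=w_1$. A small transfer from $j$ to $1$ then raises $F$ without raising the energy, which is impossible. Hence (\ref{ord}) holds.

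\section{MaxEnt distributions --- uniqueness}\label{S5}

\subsection{Symmetry breaking above $2\nu_q$}\label{S51}

Let $n>2\nu_q$. There is $w_*>1$ with $2\eta(w_*)=nM$. The vector $(w_*,w_*,\delta,\dots,\delta)$ satisfies (\ref{sum}) and so defines a distribution $\varrho^*$. A transfer between its first two states has $F''>0$, so $F$ is not concave.

Take the spectrum $(0,0,1,\dots,1)$ and the energy of $\varrho^*$. At this energy, $\varrho^*$ is the only distribution that gives equal weights to degenerate states. The transfer shows that it is not a maximizer. Every maximizer therefore gives different weights to two degenerate states, and exchanging them produces another maximizer.

\subsection{Concavity up to $2\nu_q$}

Let $2\le n\le2\nu_q$. Then $a\le1$ and $\sum_i\eta(w_i)\le2h$. Take any strictly positive $\varrho$, and let $w_1$ be the largest coordinate of $w$.

If $w_1\le1$, then $F''\le0$ by (\ref{F2}). Equality requires $g$ to be supported on states with $w_i=1$. Since $\av{wg}=0$, there are at least two such states. By the sum rule there are then exactly two, and all other $w_i$ equal $\delta$. This happens at only finitely many points.

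Now let $w_1=1+\epsilon>1$, and put $v=\max(\delta,w_2,\dots,w_n)$. From $\eta(w_1)+\eta(v)\le2\eta(1)$ and convexity we get $w_1+v\le2$. Hence
\begin{equation}\label{gap}
1-w_i\ge\epsilon\quad(i\ge2)\,,\qquad \sum_{i\ge2}\eta(w_i)\le2h-\eta(w_1)\le h-\epsilon/a\,.
\end{equation}
The relation $\av{wg}=0$ and the Cauchy--Schwarz inequality give
\[
(\varrho_1w_1g_1)^2\le\Big(\sum_{i\ge2}\varrho_i(1-w_i)g_i^2\Big)\Big(\sum_{i\ge2}\frac{\varrho_iw_i^2}{1-w_i}\Big)\,.
\]
The first factor on the right is positive. So $F''<0$ follows if the second factor is less than $\varrho_1w_1^2/\epsilon$, that is, if
\begin{equation}\label{J}
J:=\sum_{i=1}^n\frac{w_i^k}{1-w_i}<0\,.
\end{equation}

To prove (\ref{J}), put $\theta(w)=w^{1/a}(w-\delta)^2$. The identity
\[
\frac{q^2w^2-(w-\delta)^2}{1-w}=\delta\big((1+q)w-\delta\big)
\]
and $\av{w}=a$ imply
\begin{equation}\label{J2}
q^2J=\sum_i\frac{\theta(w_i)}{1-w_i}+a\delta Z\,.
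\end{equation}
We have $\theta'=\ell\,\eta'$, where $\ell(w)=q(w-\delta)+2\delta w$ is increasing. The function $q^2\eta/h-\theta$ vanishes at $\delta$ and at $1$, and its derivative is $(q^2/h-\ell)\eta'$. By Rolle's theorem the first factor changes sign inside $(\delta,1)$. So the function decreases on $(0,\delta)$, and on $(\delta,1)$ it first increases and then decreases. Consequently $\theta\le q^2\eta/h$ on $(0,1]$, and (\ref{gap}) gives
\[
\sum_{i\ge2}\frac{\theta(w_i)}{1-w_i}\le\frac{q^2}{\epsilon}-\frac{q^2}{ah}\,.
\]
Since $\theta'=\ell\eta'$ increases on $[1,\infty)$,
\[
\frac{\theta(w_1)}{\epsilon}\ge\frac{\theta(1)}{\epsilon}+\theta'(1)=\frac{q^2}{\epsilon}+2q+\frac{q^2}{a}\,.
\]
Finally, Jensen's inequality gives $N\ge n^{-a}$. Hence $Z\le na^{1/a}$ and $a\delta Z\le nM(1+a)^{1/a}\le2h(1+a)^{1/a}$. When these bounds are inserted in (\ref{J2}), the terms in $1/\epsilon$ cancel:
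\begin{equation}\label{J3}
q^2J\le2h(1+a)^{1/a}-2q-\frac{q^2}{a}-\frac{q^2}{ah}\,.
\end{equation}
If $q\ge3/4$, then $a\le1/3$. Since $h\le q$, the right side is at most
\[
q\big[2e-2-(1+q)/a\big]\le q\,(2e-29/4)<0\,.
\]
If $1/2\le q\le3/4$, then $(1+a)^{1/a}\le(4/3)^3$. By (\ref{hb}), the right side of (\ref{J3}) multiplied by $a$ is at most
\[
\frac{128}{81}-(2aq+q^2+3aq^2)=\frac{128}{81}-(2+q-2q^2)\le\frac{128}{81}-\frac{13}{8}<0\,.
\]
This proves (\ref{J}). Thus $F''<0$ except possibly at finitely many points, and $F$ is strictly concave in the interior of the simplex. All maximizers lie in the interior, so (a) follows.

\subsection{The second branch}

If $n\le\nu_q$, the sum rule gives $\eta(w_i)\le\eta(1)$, so all $w_i\le1$. If $\nu_q<n\le2\nu_q$, choose $w_*>1$ with $\eta(w_*)=nM$. By uniqueness and symmetry, $(w_*,\delta,\dots,\delta)$ defines a maximizer for the spectrum $(0,1,\dots,1)$. If $n>2\nu_q$, the maximizers of Section~\ref{S51} have two different coordinates with the same value of $\psi$, and the larger one exceeds $1$. This proves (b).

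\section{Thermodynamic stability --- dependence on size}\label{S6}

Loss of uniqueness does not by itself destroy stability, because two ground states can separate continuously. The examples below force the maximizer to jump instead. They were suggested by the three-state mean-field Potts model in a field, whose phase diagram is described in Ref.~\cite{KM}. No result on that model is used.

\subsection{A consequence of stability}

Write $\bar E=n^{-1}\sum_iE_i$.

\medskip\noindent{\bf Continuity rule.} {\em Suppose that a nonconstant spectrum is stable in some scale. Then the uniform distribution is the only unconstrained maximizer of $F$, and every maximizer with $U\le\bar E$ is ordered. If, in addition, all maximizers with $U$ in an interval $[U_0,\bar E]$ have $\min_iw_i>\delta$, then $w_1$ is a single-valued continuous function of $U$ on that interval.}

\medskip
By the branch rule for a constant spectrum, every unconstrained maximizer is a permutation of a point $(x,y,\dots,y)$. On the segment of such points $F$ is analytic in the interior and is not maximal at the ends. So there are finitely many unconstrained maximizers, and $s$ attains its maximum at finitely many energies. By concavity of $G\circ s$ there is only one such energy. The permutations of a nonuniform point $(x,y,\dots,y)$ would give at least two, so the unconstrained maximizer is uniform. It follows that $s$ increases strictly on $(0,\bar E]$, and the branch rule applies there.

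Next fix a vector $v$ with $\sum_iv_i=0$ and $\sum_iE_iv_i=1$. If $\varrho$ is a maximizer at $U$ with multiplier $\beta$, then $G(s(U+t))\ge G(F(\varrho+tv))$ for small $|t|$, with equality at $t=0$. A concave function touched from below by a differentiable function is differentiable at the point of contact. Hence $(G\circ s)'(U)=G'(s(U))\beta$, and all maximizers at $U$ have the same $\beta$. By (\ref{free}) they also have the same value of $Ze^{c/\delta}$. For $U\le\bar E$ and $i\ge2$ we can therefore write
\[
\varrho_i=C\,e^{c/\delta}\,\omega(c+a\beta E_i)^{1/a}\,,
\]
where $C$ and $\beta$ depend only on $U$. The logarithmic derivative of this expression in $c$ is
\[
\frac1\delta-\frac1{a(1-w_i)}=\frac{\delta-w_i}{\delta(1-w_i)}\,,
\]
which is negative for $\delta<w_i<1$. Suppose that two maximizers at $U\in[U_0,\bar E]$ had different $c$. The one with larger $c$ would have smaller $\varrho_i$ for every $i\ge2$, and hence smaller energy. So the values of $c$ agree, and the maximizers agree up to a permutation of ground states. Since $s$ is continuous, a limit of maximizers is a maximizer. Compactness now gives the continuity of $w_1$, which completes the proof.

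\subsection{An unstable spectrum for every $q<1$}

For $q<1/2$ the uniform distribution has $w_i=a>1$, so it does not maximize $F$. The continuity rule gives the first part of (c).

Let $q\ge1/2$ and $E=(0,0,0,1,\dots,1)$. The hypothesis of (c) says that $m=n-3\ge3^{1+a}/M$. Suppose that $E$ is stable in some scale. Put $x=1-U$ and $r=mx/(1-x)$. Then $r=3$ at $\bar E$, and we define $U_0$ by $r=3\delta^{-1/a}$.

A maximizer with $U\in[U_0,\bar E]$ is ordered, so it has the form $w=(w_1,w_2,w_2,u,\dots,u)$ with $u$ the smallest entry. We have
\[
w_1/u=(\varrho_1/\varrho_n)^a\le r^a\le3^a/\delta\,,\qquad x<r/m\le3^{-a}a\delta\,.
\]
Thus $a=\av{w}\le u+xw_1<u(1+a)$, that is, $u>\delta$. The continuity rule therefore applies.

At $\bar E$ we have $w_1=a\le1$. At $U_0$ we have $\varrho_1\ge x/3$, so $w_1\ge u(r/3)^a=u/\delta>1$. Some maximizer consequently has $w_1=1$, and then $w_2=w_3=1$. The direction $f=(2,-1,-1,0,\dots,0)$ preserves the energy and has $F'=F''=0$. Since also $N'=0$, Eq.~(\ref{F}) gives
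\[
F'''=\av{f^3}+(a-1)\av{wf^3}=6a\varrho_1>0\,.
\]
This is impossible at a maximizer, and (c) is proved.

\subsection{Stability below $\lambda_c\nu_q$}

We now let $a\to0$, so that $h\to1$. Uniformly for bounded $y$,
\begin{equation}\label{lim}
(1+ay)^k=e^y\big(1+O(a|y|)\big)\,,\qquad \eta(1+ay)\to e^y\,.
\end{equation}
For bounded $y>0$, Taylor expansion of $\psi$ at $1$ also gives
\begin{equation}\label{conj}
\omega(\psi(1+ay))=1-ay+O(a^2y^2)\,.
\end{equation}
The constant $\lambda_c$ enters through the following estimate.

\medskip\noindent{\bf Lemma.} {\em Fix $\mu\in(2,\lambda_c)$. For all sufficiently small $a$, a positive vector $w$ has $J<0$ whenever}
\[
nM\le\mu\,,\qquad\sum_i\eta(w_i)\le\mu\,,\qquad w_1>1\,,\qquad w_i\le\omega(\psi(w_1))\quad(i\ge2)\,.
\]

Suppose instead that $J\ge0$ along a sequence with $a\to0$. Write $w_1=1+ay$ and $w_i=1-at_i$, with $t_2\le t_3\le\cdots$. Convexity of $\eta$ gives $0<y\le3$. Our assumption reads
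\begin{equation}\label{aJ}
aJ=-\frac{w_1^k}{y}+\sum_{i\ge2}\frac{w_i^k}{t_i}\ge0\,.
\end{equation}
Pass to a subsequence along which $y\to y_*$ and $e^{-t_i}\to\zeta_i$ for each $i$, where absent states have $t_i=\infty$. By (\ref{lim}), (\ref{conj}) and $\eta\ge0$,
\begin{equation}\label{budget}
0\le\zeta_i\le e^{-y_*}\,,\qquad e^{y_*}+\sum_{i\ge2}\zeta_i\le\mu<3\,.
\end{equation}
In particular $\zeta_3<1$.

We need to control the tail of the sum in (\ref{aJ}). For $a\le1$ we have $(1+\delta)w^2\le3(w-\delta)$ on $[a,1]$, because at both endpoints this reduces to $q\ge1/2$. By (\ref{dphi}) and $k\delta=1+\delta$, this says that $(w^k)'\le3\phi'(w)$ on $[a,1]$. Since $\phi(a)=0$, it follows that $w^k\le a^k+3\eta(w)$ on all of $(0,1]$. Also $a^k=(1+a)^{1+1/a}M\le4M$. Hence
\[
\sum_{i\ge2}w_i^k\le4\mu+3\mu<21\,.
\]
For any $L>0$, the terms with $t_i>L$ thus contribute at most $21/L$ to (\ref{aJ}). By (\ref{lim}), the number of the remaining terms stays bounded. Therefore
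\[
\limsup\sum_{i\ge3}\frac{w_i^k}{t_i}\le\sum_{i\ge3}\Gamma(\zeta_i)<\infty\,,\qquad
\Gamma(\zeta)=\frac{\zeta}{\ln(1/\zeta)}\,,\quad\Gamma(0)=0\,.
\]
The function $\Gamma$ is increasing and convex on $[0,1)$, since $\Gamma'=t^{-1}+t^{-2}$ at $\zeta=e^{-t}$. In particular it is superadditive.

Suppose first that $y_*=0$. The first term of (\ref{aJ}) tends to $-\infty$, which forces $\zeta_2=1$. As $w^k/(1-w)$ increases on $(0,1)$, Eqs.~(\ref{lim}) and (\ref{conj}) give
\[
-\frac{w_1^k}{y}+\frac{w_2^k}{t_2}\le-\frac{2\sinh y}{y}+O(a)\le-2+O(a)\,.
\]
By (\ref{aJ}) and (\ref{budget}) we get $2\le\sum_{i\ge3}\Gamma(\zeta_i)\le\Gamma(\mu-2)$.

Suppose next that $y_*>0$. By (\ref{budget}), each $\zeta_i$ is at most $e^{-y_*}$, and their sum is at most $e^{-y_*}+\mu-2$. So the sequence $(\zeta_i)_{i\ge2}$ is weakly majorized by $(e^{-y_*},\mu-2,0,0,\dots)$. Since $\Gamma$ is increasing and convex, (\ref{aJ}) gives
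\[
\frac{e^{y_*}}{y_*}\le\sum_{i\ge2}\Gamma(\zeta_i)\le\frac{e^{-y_*}}{y_*}+\Gamma(\mu-2)\,.
\]
In both cases $\Gamma(\mu-2)\ge2$. But $\Gamma(e^{-t})=2$ means $te^t=1/2$, and then $e^{-t}=2W_0(1/2)=\lambda_c-2$. This contradicts $\mu<\lambda_c$ and proves the lemma.

To deduce (d), choose $\mu$ with $\max(\lambda,2)<\mu<\lambda_c$. Then $nM\le\lambda h<\mu$. Fix a spectrum and $\beta\ge0$. Let $w_1$ range over $(0,\infty)$, define the other $w_i$ by (\ref{ord}), and consider the continuous function
\[
R(w_1)=e^{\psi(w_1)/a}\sum_i\phi(w_i)\,.
\]
Its zeros correspond to the ordered solutions with this $\beta$. For $w_1\ne1$ and $c=\psi(w_1)$ we have $dw_i/dc=w_i/(w_i-1)$. Using (\ref{dphi}) we find
\[
\frac{d}{dc}\big[e^{c/a}\phi(w_i)\big]=\frac{e^{c/a}\,w_i^k}{a(w_i-1)}\,,\qquad
R'(w_1)=e^{c/a}\,\frac{1-w_1}{aw_1}\,J\,.
\]
For $w_1<1$ all terms of $J$ are positive, so $R'>0$. Near a zero of $R$ we have $\sum_i\eta(w_i)<\mu$, so the lemma gives $R'>0$ for $w_1>1$ as well. Thus $R$ increases strictly near each of its zeros, and it has at most one zero.

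Now let $E$ be nonconstant. For $\beta>0$, every distribution maximizing $F-\beta\av{E}$ is strictly positive and satisfies the hypothesis of the branch rule. It is therefore unique up to permutations of ground states. Replacing $E$ by $-E$ covers $\beta<0$. For $\beta=0$ the same argument, applied to a constant spectrum, leaves only the uniform distribution.

So for each real $\beta$ these distributions have a single energy $U(\beta)$. By compactness $U(\beta)$ is continuous. Since $F$ is bounded, $U(\beta)$ tends to $\min E$ and $\max E$ as $\beta\to+\infty$ and $\beta\to-\infty$. Every intermediate $U$ thus equals some $U(\beta)$, and then $s(U')\le s(U)+\beta(U'-U)$ for all $U'$. Hence $s$ is concave, which proves (d).

\subsection{Unstable spectra just above $\lambda_c\nu_q$}

The proof of the lemma points to the extremal configuration, in which two states sit at the branch point $w=1$ and a third is near $1-aW_0(1/2)$. We now realize it.

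Fix $\lambda\in(\lambda_c,3)$. Choose $0<\sigma<W_0(1/2)$ with $2+e^{-\sigma}<\lambda$, and note that $e^{-\sigma}/\sigma>2$. Then choose $y_0,\xi>0$ so small that, with $t_0=\sqrt{y_0^2+\sigma^2}$,
\begin{equation}\label{choice}
B:=\frac{e^{-y_0}}{y_0}+\frac{e^{-t_0}}{t_0}>\frac{e^{y_0}}{y_0}\,,\qquad
2e^{y_0}+e^{-\sigma}<(1-\xi)\lambda\,.
\end{equation}
These constants stay fixed as $a\to0$. Take $n=\lfloor\lambda\nu_q\rfloor$, so that $nM\to\lambda$, and put
\[
E=(0,0,\Delta,1,\dots,1)\,,\qquad\Delta=\frac{a^2\sigma^2}{2\ln(1/a)}\,,\qquad U_0=1-(1-\xi)a^2\,.
\]
For small $a$ we have $U_0<\bar E$, because $na^2\to\infty$. Suppose that $E$ is stable in some scale. The estimates below are uniform over the maximizers with $U\in[U_0,\bar E]$ and do not involve the scale.

Such a maximizer is ordered, so $w=(w_1,w_2,w_3,u,\dots,u)$ in decreasing order. We have $u\le\av{w}=a$, and the sum rule gives $w_1\le1+3a$. Put $x=\varrho_1+\varrho_2+\varrho_3$. From $1-U=x-\Delta\varrho_3$ we get $1-U\le x\le(1-U)/(1-\Delta)$. Hence
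\[
u\ge a-xw_1\ge a-(1-\xi+o(1))a^2>a-qa^2=\delta\,.
\]
The continuity rule therefore applies. The same bound gives
\begin{equation}\label{Zb}
a^2Z\ge a^2n\delta^{1/a}\ge nM\,.
\end{equation}

Write $w_1=1+ay$. If $y$ is bounded, then $a\beta=\psi(u)-\psi(w_1)\sim\ln(1/a)$. Since $\psi(1+ay)=1+a^2y^2/2+O(a^3)$, Eq.~(\ref{ord}) yields
\begin{equation}\label{w23}
w_2=1-a\big(|y|+o(1)\big)\,,\qquad w_3=1-a\Big(\sqrt{y^2+\sigma^2}+o(1)\Big)\,.
\end{equation}
At $U=U_0$, Eq.~(\ref{Zb}) gives
\[
w_1^{1/a}+w_2^{1/a}+w_3^{1/a}=xZ\ge(1-\xi)\lambda+o(1)>2\,.
\]
So $w_1^{1/a}>2/3$ there, and $y$ is bounded. If $y\le y_0$, then by (\ref{w23}) the left side is at most $2e^{y_0}+e^{-\sigma}+o(1)$, contrary to (\ref{choice}). Thus $y>y_0$ at $U_0$. Since $w_1=a$ at $\bar E$, some maximizer has exactly $y=y_0$.

We perturb this maximizer along $\varrho+tv$, where
\[
v_1=-B+\Delta v_3\,,\quad v_2=\frac{e^{-y_0}}{y_0}\,,\quad v_3=\frac{e^{-t_0}}{t_0}\,,\quad
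v_i=-\frac{\Delta v_3}{n-3}\quad(i\ge4)\,.
\]
This preserves the normalization and the energy. By (\ref{F2}),
\[
F''=\sum_i\frac{(w_i-1)v_i^2}{\varrho_i}-(1+a)\tau^2\,,\qquad \tau=\frac1a\sum_i(w_i-1)v_i=O(1)\,.
\]
The states $i\ge4$ contribute $(u-1)\Delta^2v_3^2/(1-x)=o(1)$ to the first sum. By (\ref{w23}) and $\varrho_i=w_i^{1/a}/Z$, the first three states contribute
\[
aZ\big[y_0e^{-y_0}B^2-y_0e^{y_0}v_2^2-t_0e^{t_0}v_3^2+o(1)\big]
=aZ\big[B(y_0e^{-y_0}B-1)+o(1)\big]\,.
\]
The bracket has a positive limit by (\ref{choice}), and $aZ\to\infty$ by (\ref{Zb}). So $F''>0$ for small $a$. This contradiction proves (e).

These examples are not caused by a failure of the maximality property studied in Refs.~\cite{Sto,Cla}. At this size, a nonuniform unconstrained maximizer would have $1<w_1\le1+3a$. All its other coordinates would equal $\omega(\psi(w_1))=1-O(a)$, which contradicts $\av{w}=a$ for small $a$.

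\subsection{The original scale}

By (\ref{F}), the second derivative of $\Dq$ along a line has the sign of $F''+aF'^2$. We use the following bound of Reeb and Wolf~\cite[Theorem~8]{RW}: every distribution $\varrho$ on $n\ge2$ states satisfies
\[
\mathrm{Var}_\varrho(\ln\varrho)\le\tfrac14\ln^2(n-1)+1\,.
\]
Let $\ln^2n\le4/a-12$. For small $a$ we have $n^a\le2$, so $w_i\le a/N\le2a\le1$. The map $z\mapsto e^{az}/N-z$ then has slope in $[-1,0]$ for $z\le0$. Hence the variance of $w/a-\ln\varrho$ is at most that of $\ln\varrho$, which is at most $1/a-2$. Eqs.~(\ref{F1}) and (\ref{F2}) give
\[
F''+aF'^2\le\big[-(1-2a)+a(1/a-2)\big]\av{f^2}=0\,.
\]
So $\Dq$ is concave in $\varrho$, and every spectrum of this size is stable in the original scale.

For the converse we take $(0,1,\dots,1)$, the spectrum that maximizes the Gibbsian heat capacity~\cite{RW}. Let $L=\ln(n-1)$. If $n\le2\nu_q$, the maximizers are symmetric by (a), so they fill the line $\varrho=(1-U,U/(n-1),\dots,U/(n-1))$. At $U=1/2$ this line has the direction $f=(1,-1,\dots,-1)$. For this direction
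\[
\tau=\tanh(aL/2)\le aL/2\,,\qquad F'=\tau-L/2\,,\qquad F''=-(1-a)-(1+a)\tau^2\,.
\]
For $a<1/3$ it follows that
\[
F''+aF'^2\ge\tfrac14aL^2(1-3a)-(1-a)\,.
\]
The least $n$ making the right side positive has $\ln n=2/\sqrt a+O(\sqrt a)$. It is below $2\nu_q$ for small $a$, since $\ln\nu_q\sim a^{-1}\ln(1/a)$. The two bounds on $\ln n_q$ thus agree up to $O(\sqrt a)$. As $a^{-1/2}=\delta^{-1/2}+O(\sqrt\delta)$, this proves (f).

\section{Conclusions}\label{S7}

The stability asserted in Ref.~\cite{JA2} holds for all finite systems exactly when $q\ge1$. The later restriction $q\ge1/2$ is the case $n=2$ of the exact uniqueness condition $n\le2\nu_q$. For $q$ close to $1$, the single number $\nu_q$ governs three changes in the MaxEnt problem. The second Lambert branch appears above $\nu_q$ states. Degenerate states can acquire unequal probabilities above $2\nu_q$. Spectra that are unstable in every scale appear at $(\lambda_c+o(1))\nu_q$. Concavity of $\Dq$ itself fails much earlier, so the choice between the original and the additive stability criterion matters for this entropy.

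Two questions remain open. At a fixed $q\in[1/2,1)$, statements (a) and (c) only bracket the size at which additive stability first fails, and we have found its sharp form only as $q\to1^-$. We have also treated only the escort constraint of Ref.~\cite{JA2}. The ordinary mean-energy constraint considered in Ref.~\cite{JK1} is not linear in $\varrho$ and needs a separate analysis.

\end{document}
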